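# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SPLINE ESTIMATES IN SEMIPARAMETRIC GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of a corrected form of the main theorem of Chen (1995) on maximum likelihood estimation with regression splines. We keep his conditions on the design and the exponential family, and assume only that the nonparametric component is continuous and that the spline dimension $N$ satisfies $N\to\infty$ and $N^2/n\to0$. The estimate of the parametric component is then asymptotically normal about its population counterpart, with the efficient covariance. It can be centered at the true parameter exactly when a deterministic bias is $o(n^{-1/2})$, and we bound this bias. The published theorem omits that requirement, and an example shows that it is false without it.

*Key words and phrases.* Generalized linear model, regression spline, semiparametric regression, undersmoothing.

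## 1. Introduction

Let $X=(W,Z)$ take values in $R^J\times[0,1]^d$, and suppose that, given $X$, the response $Y$ has the distribution

$$
\exp\big[b_1(\theta_0(X))\,y+b_2(\theta_0(X))\big]\,\nu(dy),\qquad \theta_0(X)=W^T\alpha_0+g_0(Z). \tag{1}
$$

Here $\exp[b_1(\eta)y+b_2(\eta)]\nu(dy)$, $\eta\in R$, is a known family of probability distributions, while the vector $\alpha_0$ and the function $g_0$ are unknown. Chen (1995) replaced $g_0$ by a tensor-product spline with $K$ equal intervals on each axis and maximized the likelihood of $n$ observations. His main result, Theorem 3, asserts that the resulting estimate satisfies

$$
n^{1/2}(\hat\alpha_K-\alpha_0)\to N(0,\Sigma^{-1})\quad\text{in distribution}, \tag{2}
$$

where $\Sigma$ is the efficient information. Besides regularity conditions, he assumes that $g_0$ has smoothness $p>d/2$ and that $K\approx n^\lambda$ with $0<\lambda<1/(3d)$. Our aim is a short and self-contained proof.

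The statement first needs a correction, because (2) is false under these hypotheses alone (Proposition 1). Chen's argument treats $\hat\alpha_K-\alpha_{K0}$, where $\alpha_{K0}$ comes from maximizing the expected log-likelihood over the spline model. Its last step replaces $\alpha_{K0}$ by $\alpha_0$ using the bound $|\alpha_{K0}-\alpha_0|=O(K^{-p})$, but no hypothesis makes this $o(n^{-1/2})$.

We prove the limit theorem centered at $\alpha_{K0}$ under conditions weaker than Chen's: $g_0$ need only be continuous, and any $0<\lambda<1/(2d)$ is allowed. It follows that (2) holds if and only if $n^{1/2}(\alpha_{K0}-\alpha_0)\to0$. Thus our Theorem 3 covers every case in which the published theorem is true.

The proof has three steps. A contraction in the sup norm produces the population maximizer. Concavity places the estimate within $O_p(\sqrt{N/n})$ of it, where $N\asymp K^d$ is the spline dimension. The likelihood equation is then evaluated along one bounded, nonrandom direction for each coordinate of $\alpha$.

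Most of the saving comes from the last step. Chen eliminates the spline coefficients with a projection matrix that depends on the responses through an intermediate point of a Taylor expansion. Controlling that matrix takes his Lemmas 8 and 9, his Propositions 1 and 2, and repeated covering arguments with exponential bounds. All our projections are nonrandom. The only probabilistic tools we need are Chebyshev's inequality and the central limit theorem for i.i.d. vectors.

The individual devices have earlier sources.

- The separation of approximation and estimation errors follows Stone (1986) and Chen (1995).
- Sup-norm stability of spline projections goes back to Douglas, Dupont and Wahlbin (1975) and de Boor (1976); see Huang (2003) for its statistical use. We prove it by the band-matrix idea of Demko (1977) and Demko, Moss and Smith (1984).
- Localization by concavity appears in Portnoy (1988) and Hjort and Pollard (1993). Kuchibhotla (2018) develops contraction arguments for M-estimates.
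- Evaluating the score along the representer of a functional is standard in sieve theory; see Shen (1997).

What we add is an arrangement of these ideas that needs only second moments, and that needs no rate of spline approximation until the centering is changed.

Section 2 discusses the choice of $K$. The estimate is defined in Section 3, and the results are stated in Section 4. Sections 5 and 6 contain the whole proof, and Section 7 gives the counterexample.

## 2. Remark on the choice of the number of knots

Rice (1986) found that a smoothing parameter suited to $g_0$ can leave too large a bias in the estimate of $\alpha_0$. Chen's theorem was meant to show that regression splines avoid this at the order $K\asymp n^{1/(2p+d)}$, which gives the optimal rate of Stone (1982).

Whether they do depends also on a weighted regression $h$ of $W$ on $Z$. For least squares, Donald and Newey (1994) bounded the bias by the product of the approximation errors of $g_0$ and $h$. Theorem 1 gives a similar bound for model (1). In particular, no undersmoothing is needed if $g_0$ is $p$-smooth and $h$ is $q$-smooth with $d/2<q\le p$. Proposition 1 shows that continuity of $h$ is not enough.

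Later treatments of related models do restrict the bias. For additive $g_0$, Wang, Liu, Liang and Carroll (2011) take $n^{1/(2p)}\ll N\ll n^{1/4}$ and assume that the analogue of $h$ is $p$-smooth. Cheng, Zhou and Huang (2014) treat additive models for clustered data by empirical process methods. They assume sub-Gaussian errors, $N^2\log^4n/n\to0$, and uniform approximation errors $o(n^{-1/4})$ for both functions. Zhang, Ma, Cai, He and Guerrier (2026) let $J$ grow and use undersmoothed univariate splines.

The growth condition $N^2/n\to0$ is familiar from Portnoy (1988). Andresen and Spokoiny (2014) obtain it for general profile estimates by exponential moment and entropy bounds. These papers cover settings that we do not consider.

## 3. The estimate

Fix positive integers $v_1,\dots,v_d$. For the $j$th axis, take the splines on $[0,1]$ of degree $v_j$ with simple knots at $1/K,\dots,(K-1)/K$. Let $TS_K$ be the tensor product of these spaces. Its dimension is $N=\prod_j(K+v_j)$. Put

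$$
V_K=\{\theta(w,z)=w^T\alpha+s(z):\ \alpha\in R^J,\ s\in TS_K\}.
$$

Given independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, the estimate $\hat\theta_K=w^T\hat\alpha_K+\hat g_K$ maximizes

$$
l_n(\theta)=\sum_{i=1}^n\big[b_1(\theta(X_i))Y_i+b_2(\theta(X_i))\big] \tag{3}
$$

over $V_K$. It may be defined arbitrarily when there is no unique maximizer. We write $\Lambda(\theta)=n^{-1}El_n(\theta)$.

**Condition 1.** $g_0$ is continuous on $[0,1]^d$.

**Condition 2.** $X$ takes values in $C\times[0,1]^d$, where $C\subset R^J$ is compact with nonempty interior. On this set it has a density bounded away from zero and infinity.

We write $P\psi$ for the integral of $\psi$ under the law of $(X,Y)$, and $P_n\psi$ for its sample average. Also $\|\psi\|_2=(P|\psi|^2)^{1/2}$, and $|\psi|_\infty$ is the supremum of $|\psi|$ over $C\times[0,1]^d$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

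Call a function on $[0,1]^d$ *$p$-smooth* if $p=m+\gamma$, where $m$ is an integer with $0\le m\le\min_jv_j$ and $0<\gamma\le1$, and the function is of class $C^m$ with all derivatives of order $m$ Hölder continuous of exponent $\gamma$. This notion is used only to turn bias bounds into ranges of $\lambda$.

## 4. Main results

Set $b_3=-b_2'/b_1'$ and

$$
u_1(y,\eta)=b_1'(\eta)y+b_2'(\eta),\qquad u_2(y,\eta)=b_1''(\eta)y+b_2''(\eta).
$$

**Condition 3.** $K=K_n\to\infty$ and $N^2/n\to0$.

**Condition 4.** $b_1,b_2\in C^3(R)$, $b_1'>0$ and $b_3'>0$. The measure $\nu$ is carried by an interval $U$ such that $u_2(y,\eta)<0$ for all $y\in U$ and $\eta\in R$.

Conditions 2 and 4 are those of Chen (1995). Conditions 1 and 3 follow from the hypotheses of his Theorem 3, in which $g_0$ is smooth and $0<\lambda<1/(3d)$.

Let $\mu=b_3(\theta_0)$ and $a_0=-u_2(\mu,\theta_0)=b_1'(\theta_0)b_3'(\theta_0)$. The function $a_0$ is bounded away from zero and infinity. Define

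$$
h(z)=\frac{E(a_0W\mid Z=z)}{E(a_0\mid Z=z)},\qquad r=w-h(z),\qquad \Sigma=P(a_0rr^T). \tag{4}
$$

Both $h$ and $r$ are bounded, and $\Sigma$ is the matrix in Chen's theorem. The two approximation errors are

$$
\rho_K=\inf_{s\in TS_K}|g_0-s|_\infty,\qquad \tau_K=\max_{j\le J}\ \inf_{s\in TS_K}\|h_j-s\|_2 .
$$

Under Conditions 1, 2 and 4 both tend to zero, by Lemma 2 below.

**Theorem 1.** *Under Conditions 1, 2 and 4, for all large $K$ the function $\Lambda$ has a unique maximizer $\theta_{K0}=w^T\alpha_{K0}+g_{K0}$ in $V_K$. Moreover,*

$$
|\theta_{K0}-\theta_0|_\infty=O(\rho_K),\qquad |\alpha_{K0}-\alpha_0|=O\big(\rho_K(\rho_K+\tau_K)\big).
$$

**Theorem 2.** *Under Conditions 1–4, with probability tending to one $l_n$ has a unique maximizer in $V_K$. It satisfies*

$$
\|\hat\theta_K-\theta_{K0}\|_2=O_p(\sqrt{N/n}),\qquad \|\hat g_K-g_0\|_2=O_p(\sqrt{N/n}+\rho_K).
$$

The main result is the following.

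**Theorem 3.** *Under Conditions 1–4,*

$$
n^{1/2}(\hat\alpha_K-\alpha_{K0})=\Sigma^{-1}n^{1/2}P_n[u_1(Y,\theta_0)\,r]+o_p(1)\ \to\ N(0,\Sigma^{-1}) \tag{5}
$$

*in distribution. Consequently, (2) holds if and only if $n^{1/2}(\alpha_{K0}-\alpha_0)\to0$. In particular, (2) holds if $n^{1/2}\rho_K(\rho_K+\tau_K)\to0$.*

**Corollary 1.** *Assume Conditions 2 and 4. Let $g_0$ be $p$-smooth, and let $K\asymp n^\lambda$ with $\lambda<1/(2d)$. Then (2) holds in each of the following cases:*

(a) *$\lambda\ge1/(2p)$;*

(b) *every $h_j$ is $q$-smooth, $q\le p$, and $\lambda>1/(2p+2q)$.*

*Case (b) includes $\lambda=1/(2p+d)$ whenever $d/2<q\le p$.*

The next result shows that some restriction on the bias is unavoidable. It also shows that the lower limits in (a) and (b) are sharp when $d=1$ and $p=q=2$.

**Proposition 1.** *Let $J=d=v_1=1$, $K=\lfloor n^\lambda\rfloor$ and $Y=W\alpha_0+Z^2+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. In each of the following cases there is a density for $X$ such that all hypotheses of Theorem 3 of Chen (1995) hold, with $p=2$, and (2) fails:*

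(a) *$0<\lambda<1/4$, with the density and $h$ continuous;*

(b) *$0<\lambda\le1/8$, with the density and $h$ polynomial.*

**Remark 1.** Case (a) of the proposition contains $\lambda=1/5=1/(2p+d)$. So the claim that undersmoothing is unnecessary does need a further assumption, such as the one in Corollary 1(b).

**Remark 2.** For $d=1$, $p$-smoothness with $m=v_1$ is Chen's smoothness condition. For $d\ge2$ his condition, read literally, restricts only one mixed derivative and does not give $\rho_K=O(K^{-p})$. For example, $g_0=z_1^2$ with $v_1=v_2=1$ satisfies it with $p=3$, although $\rho_K\asymp K^{-2}$. Theorems 1–3 assume no rate for $\rho_K$, so they apply on either reading.

## 5. Preliminary lemmas

Conditions 1, 2 and 4 are assumed throughout. The letter $M$ denotes a positive constant that may change from line to line but does not depend on $n$ or $K$.

Since $b_1(R)$ is an open interval of natural parameters, the identity $\int\exp[b_1(\eta)y+b_2(\eta)]\nu(dy)=1$ may be differentiated under the integral sign. The distribution with parameter $\eta$ therefore has mean $b_3(\eta)$ and variance $b_3'(\eta)/b_1'(\eta)$. As $u_1(y,\eta)=b_1'(\eta)[y-b_3(\eta)]$, we get

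$$
u_1(\mu,\theta_0)=0,\qquad E[u_1(Y,\theta_0)^2\mid X]=a_0,\qquad E(Y^2\mid X)\le M. \tag{6}
$$

The functions $u_1$ and $u_2$ are affine in $y$, so taking their conditional expectation given $X$ replaces $Y$ by $\mu\in U$. For $\eta$ in a bounded set, $u_1$, $u_2$ and $\partial u_2/\partial\eta$ are at most $M(1+|y|)$ in absolute value.

By (4), $E(a_0r\mid Z)=0$. Hence, for bounded $g$,

$$
P(a_0\,r\,\theta)=\Sigma\alpha\qquad\text{whenever }\theta=w^T\alpha+g(z). \tag{7}
$$

The matrix $\Sigma$ is positive definite. Indeed, $\alpha^T\Sigma\alpha=0$ makes $W^T\alpha$ a function of $Z$, which forces $\alpha=0$ because $X$ has a density. So (7) gives $|\alpha|\le M\|\theta\|_2$, and the triangle inequality then gives

$$
|\alpha|+\|g\|_2\le M\|\theta\|_2. \tag{8}
$$

We use the following textbook properties of the cardinal B-spline $B_v$ of degree $v$ [de Boor (1978)]. It is nonnegative and supported on $[0,v+1]$. Its integer translates sum to one, and the $v+1$ translates that do not vanish on $(0,1)$ are linearly independent there. The products

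$$
s_k(z)=\prod_{j=1}^dB_{v_j}(Kz_j-k_j),\qquad -v_j\le k_j<K,
$$

form a basis of $TS_K$.

**Lemma 1.** *Let $a$ be a measurable function of $x$ with values in a fixed compact subinterval of $(0,\infty)$. Let $\Pi$ be the orthogonal projection onto $V_K$ for the inner product $P(a\psi_1\psi_2)$. Then, uniformly in $K$ and $a$:*

(a) *$|\theta|_\infty\le M\sqrt N\,\|\theta\|_2$ for $\theta\in V_K$;*

(b) *$|\Pi\psi|_\infty\le M|\psi|_\infty$ for bounded measurable $\psi$.*

**Proof.** Let $s=\sum_k\beta_ks_k$. After translation and scaling, the basis functions active on a cube of the knot grid are the same linearly independent polynomials for every cube and every $K$. Hence $K^d\int s^2$ over the cube lies between two constant multiples of the sum of the active $\beta_k^2$. Each $s_k$ is active on at least one and at most $M$ cubes. Summing over the cubes and using Condition 2,

$$
M^{-1}|\beta|^2\le N\,P(as^2)\le M|\beta|^2. \tag{9}
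$$

Thus $|s|_\infty\le\max_k|\beta_k|\le M\sqrt N\|s\|_2$. Together with (8), this proves (a).

Let $Q$ be the projection onto $TS_K$ for the same inner product. By (9), the matrix $\Gamma=(N\,P(as_ks_l))_{k,l}$ has its eigenvalues in $[1/L,L]$ for a constant $L>1$. So $A=I-\Gamma/L$ has norm at most $\kappa=1-L^{-2}$. The coefficient vector of $Q\psi$ is

$$
\Gamma^{-1}e=L^{-1}\sum_{i\ge0}A^ie,\qquad e_l=N\,P(a\psi s_l).
$$

Here $|e_l|\le M\sup\{|\psi(w,z)|:s_l(z)>0\}$.

The entry $A_{kl}$ vanishes unless $|k_j-l_j|\le v_j$ for all $j$. Therefore $(A^i)_{kl}$ vanishes unless $|k_j-l_j|\le iv_j$ for all $j$. A row of $A^i$ thus has at most $M(i+1)^d$ nonzero entries, each at most $\kappa^i$ in absolute value. Since the $s_k$ are nonnegative and sum to one,

$$
|Q\psi(z)|\le M\sum_{i\ge0}(i+1)^d\kappa^i\,\sup\{|\psi(w',z')|:\ |z'-z|\le M(i+1)/K\}. \tag{10}
$$

In particular $|Q\psi|_\infty\le M|\psi|_\infty$.

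Finally, write $\Pi\psi=w^T\alpha+s$. By (8), $|\alpha|\le M\|\Pi\psi\|_2\le M|\psi|_\infty$. Since $s=Q(\psi-w^T\alpha)$, part (b) follows. □

The usual approximation bounds are a by-product of (10).

**Lemma 2.** *The distance from a function $g$ on $[0,1]^d$ to $TS_K$ is $o(1)$ in the sup norm if $g$ is continuous, and $O(K^{-p})$ in the sup norm if $g$ is $p$-smooth. It is $o(1)$ in $\|\cdot\|_2$ if $g$ is square integrable.*

**Proof.** Take $a=1$ and fix $z$. Let $g_z$ be the constant $g(z)$ in the first case, and the Taylor polynomial of degree $m$ at $z$ in the second. Then $g_z\in TS_K$, so (10) gives

$$
|Qg(z)-g(z)|=|Q(g-g_z)(z)|\le M\sum_{i\ge0}(i+1)^d\kappa^i\,\omega\big(M(i+1)/K\big).
$$

In the first case $\omega$ is the modulus of continuity of $g$, and the sum tends to zero by dominated convergence. In the second case $\omega(u)=Mu^p$, and the sum is $O(K^{-p})$. The last assertion follows because continuous functions are dense in $L^2$. □

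## 6. Proofs of the theorems

### 6.1. Proof of Theorem 1

Let $\Pi_0$ be the projection of Lemma 1 with weight $a_0$. On bounded measurable functions define

$$
T\theta=\Pi_0\big[\theta+u_1(\mu,\theta)/a_0\big].
$$

By (6), $T\theta_0-\theta_0=(\Pi_0-I)(g_0-s)$ for every $s\in TS_K$. Lemma 1(b) therefore gives

$$
\epsilon_K:=2|T\theta_0-\theta_0|_\infty=O(\rho_K)\to0 .
$$

The derivative of $\eta\mapsto\eta+u_1(\mu,\eta)/a_0$ is $1+u_2(\mu,\eta)/a_0$. It vanishes at $\eta=\theta_0(x)$, and it is $O(\epsilon_K)$ uniformly for $|\eta-\theta_0(x)|\le\epsilon_K$. By Lemma 1(b) again, for large $K$ the map $T$ has Lipschitz constant at most $1/2$ on the ball $|\theta-\theta_0|_\infty\le\epsilon_K$. It maps this ball into itself by the choice of $\epsilon_K$.

By the contraction principle, $T$ has a fixed point $\theta_{K0}$ in the ball. This point lies in $V_K$, and so $\Pi_0[u_1(\mu,\theta_{K0})/a_0]=0$. Equivalently,

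$$
P[u_1(\mu,\theta_{K0})\,\theta]=0\qquad\text{for all }\theta\in V_K. \tag{11}
$$

Thus $\theta_{K0}$ is a critical point of $\Lambda$ on $V_K$. Since $u_2(\mu,\eta)<0$ for all $\eta$, the function $\Lambda$ is strictly concave, and $\theta_{K0}$ is its unique maximizer.

For the bias, Taylor's formula gives, uniformly in $x$,

$$
u_1(\mu,\theta_{K0})=-a_0(\theta_{K0}-\theta_0)+O(\rho_K^2)=O(\rho_K).
$$

Let $s$ be the vector of best $L^2$ approximations to $h_1,\dots,h_J$ from $TS_K$. Apply (7), then the expansion, then (11) with the coordinates of $w-s$:

$$
\begin{aligned}
\Sigma(\alpha_{K0}-\alpha_0)&=P[a_0r(\theta_{K0}-\theta_0)]\\
&=-P[u_1(\mu,\theta_{K0})\,r]+O(\rho_K^2)\\
&=P[u_1(\mu,\theta_{K0})(h-s)]+O(\rho_K^2)=O(\rho_K\tau_K+\rho_K^2).\qquad\square
\end{aligned}
$$

### 6.2. Proof of Theorem 2

Put $a_K=-u_2(\mu,\theta_{K0})$. By Theorem 1, $|a_K-a_0|_\infty=O(\rho_K)$, so Lemma 1 applies with weight $a_K$ for large $K$. Let $\phi=(\phi_1,\dots,\phi_{J+N})^T$ be a basis of $V_K$ with $P(a_K\phi\phi^T)=I$. Lemma 1(a) gives

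$$
|\phi(x)|=\sup_{|t|=1}t^T\phi(x)\le M\sqrt N .
$$

Let $F(t)=n^{-1}l_n(\theta_{K0}+t^T\phi)$. Its gradient is $G(t)=P_n[u_1(Y,\theta_{K0}+t^T\phi)\phi]$. Define

$$
S_n=P_n[u_1(Y,\theta_{K0})\phi],\qquad H_n=-P_n[u_2(Y,\theta_{K0})\phi\phi^T],\qquad D_n=P_n[(1+|Y|)\phi\phi^T].
$$

Then $ES_n=0$ by (11), $EH_n=I$, and $0\le ED_n\le MI$ by (6).

The rest of the argument uses two inequalities. The first is Taylor's formula. For all vectors $c$ and $t$ with $|t^T\phi|_\infty\le1$,

$$
\big|c^T[G(t)-S_n+H_nt]\big|\le M\,|c^T\phi|_\infty\;t^TD_nt. \tag{12}
$$

The second is the variance bound for a sample mean. For nonrandom functions $\xi(x,y)$ and $\psi(x)$ with $|\xi|\le M(1+|y|)$, (6) gives

$$
E\big|(P_n-P)(\xi\psi\phi)\big|^2\le n^{-1}P(\xi^2\psi^2|\phi|^2)\le M\|\psi\|_2^2\,N/n. \tag{13}
$$

Take $\psi=1$ to bound $S_n$. Take $\psi=\phi_1,\dots,\phi_{J+N}$ and sum, to see that the squared Frobenius norms of $H_n-I$ and $D_n-ED_n$ have expectation $O(N^2/n)$. By Condition 3,

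$$
|S_n|=O_p(\sqrt{N/n}),\qquad |H_n-I|=o_p(1),\qquad |D_n|=O_p(1). \tag{14}
$$

Let $\delta=2|S_n|+1/n$, so that $\sqrt N\delta=o_p(1)$. With probability tending to one, (12) applies throughout $|t|\le\delta$, and taking $c=t$ gives

$$
\sup_{|t|=\delta}t^TG(t)\le\delta^2\Big[-\tfrac12+|H_n-I|+M\sqrt N\,\delta\,|D_n|\Big]<0 .
$$

On this event the maximum of $F$ over the ball $|t|\le\delta$ is attained at an interior point $\hat t$, so $G(\hat t)=0$. On the same event $H_n$ is nonsingular, so the vectors $\phi(X_i)$ span $R^{J+N}$. Condition 4 then makes $F$ strictly concave.

Hence $\hat\theta_K=\theta_{K0}+\hat t^{\,T}\phi$ is the unique maximizer of $l_n$, and $|\hat t|\le\delta=O_p(\sqrt{N/n})$. This is the first rate. The second follows from it by Theorem 1 and (8). □

### 6.3. Asymptotic normality

**Proof of Theorem 3.** Let $\Pi_K$ be the projection of Lemma 1 with weight $a_K$. Define, coordinate by coordinate, the nonrandom function

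$$
r_K=\Pi_K(a_0r/a_K).
$$

We need three of its properties. First, $|r_K|_\infty\le M$ by Lemma 1(b). Second, by (7),

$$
P(a_Kr_K\theta)=P(a_0r\theta)=\Sigma\alpha\qquad\text{for }\theta=w^T\alpha+s\in V_K. \tag{15}
$$

Third, since $\Pi_Kw=w$,

$$
\|r_K-r\|_2\le\big\|\Pi_K[(a_0/a_K-1)r]\big\|_2+\|h-\Pi_Kh\|_2\le M(\rho_K+\tau_K). \tag{16}
$$

Fix $j\le J$ and write the $j$th coordinate of $r_K$ as $r_{Kj}=c^T\phi$. By (13) with $\psi=r_{Kj}$, we have $|(H_n-I)c|=O_p(\sqrt{N/n})$. Now apply (12) with this $c$ and with $t=\hat t$. As $G(\hat t)=0$ and $r_{Kj}$ is bounded,

$$
|c^T\hat t-c^TS_n|\le|(H_n-I)c|\,|\hat t|+M|D_n|\,|\hat t|^2=O_p(N/n).
$$

By orthonormality, $c^T\hat t=P[a_Kr_{Kj}(\hat\theta_K-\theta_{K0})]$. By (15), this is the $j$th coordinate of $\Sigma(\hat\alpha_K-\alpha_{K0})$. Therefore

$$
\Sigma(\hat\alpha_K-\alpha_{K0})=P_n[u_1(Y,\theta_{K0})\,r_K]+O_p(N/n),
$$

and the remainder is $o_p(n^{-1/2})$ by Condition 3.

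The difference $\Delta_K=u_1(Y,\theta_{K0})r_K-u_1(Y,\theta_0)r$ has mean zero, by (11) and (6). By (6), (16) and Theorem 1,

$$
\|\Delta_K\|_2\le M\big(\|r_K-r\|_2+|\theta_{K0}-\theta_0|_\infty\big)\to0.
$$

So $n^{1/2}P_n\Delta_K=o_p(1)$, which proves the expansion in (5). The vector $u_1(Y,\theta_0)r$ does not depend on $n$, and by (6) it has mean zero and covariance $\Sigma$. The central limit theorem completes the proof of (5).

The left sides of (2) and (5) differ by the nonrandom vector $d_n=n^{1/2}(\alpha_{K0}-\alpha_0)$. If $d_n\to0$, then (2) follows. Conversely, if (2) holds, tightness makes $d_n$ bounded. Any limit point $d_*$ then satisfies $N(d_*,\Sigma^{-1})=N(0,\Sigma^{-1})$, so $d_n\to0$. The last assertion of the theorem follows from Theorem 1. □

**Proof of Corollary 1.** Conditions 1 and 3 hold, and $\rho_K=O(K^{-p})$ by Lemma 2. In case (a), $n^{1/2}\rho_K$ is bounded and $\rho_K+\tau_K\to0$. In case (b), $\rho_K(\rho_K+\tau_K)=O(K^{-p-q})=o(n^{-1/2})$. Theorem 3 applies in both cases. □

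## 7. Proof of Proposition 1

For a continuous function $h$ with $|h|\le1/6$, give $X$ the density

$$
f(w,z)=\tfrac12\,[1+3w\,h(z)]\qquad\text{on }[-1,1]\times[0,1].
$$

Then $1/4\le f\le3/4$, $Z$ is uniform and $E(W\mid Z)=h(Z)$. In (1) we have $b_1(\eta)=\eta$, $b_2(\eta)=-\eta^2/2$ and $\nu=N(0,1)$. Thus $a_0=1$, and $h$ is the function in (4).

Conditions 2 and 4 hold, and $Y$ has all conditional exponential moments. The derivative of $g_0(z)=z^2$ is Lipschitz, so $p=2$. Hence all of Chen's hypotheses are met for $0<\lambda<1/3$.

Here $\theta_{K0}$ is the $L^2$ projection of $\theta_0$ onto $V_K$. With $Q$ the $L^2$ projection onto $TS_K$, it follows that

$$
\alpha_{K0}-\alpha_0=\frac{P[(w-Qw)g_0]}{\|w-Qw\|_2^2}=\frac{\int_0^1h\,(g_0-Qg_0)\,dz}{\|w-Qw\|_2^2}. \tag{17}
$$

The denominator lies in $(0,1]$.

Let $\chi$ be the function of period one equal to $u^2-u+1/6$ on $[0,1]$. It is continuous and orthogonal on $[0,1]$ to $1$ and $u$. It also satisfies

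$$
\int_0^1\chi^2\,du=\frac1{180},\qquad \chi(u)=\sum_{l\ge1}\frac{\cos2\pi lu}{\pi^2l^2}.
$$

The function $z^2-K^{-2}\chi(Kz)$ is continuous and linear between knots, while $\chi(Kz)$ is orthogonal to $TS_K$. Therefore $g_0-Qg_0=K^{-2}\chi(Kz)$.

For (a), take

$$
h(z)=\frac1{12}\sum_{i\ge1}i^{-2}\cos(2\pi2^iz).
$$

This function is continuous, and $|h|\le\pi^2/72<1/6$. The cosine coefficients of $h(z)$ and of $\chi(Kz)$ are all nonnegative. When $K=2^i$, keeping only the frequency $K$ in (17) and using $n\ge K^{1/\lambda}$ gives

$$
n^{1/2}(\alpha_{K0}-\alpha_0)\ge\frac{K^{1/(2\lambda)-2}}{24\pi^2i^2}.
$$

For $\lambda<1/4$ the right side tends to infinity with $i$. Since $\lfloor n^\lambda\rfloor$ takes every value $2^i$, Theorem 3 shows that (2) fails.

For (b), take $h=g_0/6$. The numerator in (17) is then $\|g_0-Qg_0\|_2^2/6=K^{-4}/1080$. For $\lambda\le1/8$ this gives $n^{1/2}(\alpha_{K0}-\alpha_0)\ge1/1080$, and (2) fails again. □

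## REFERENCES

ANDRESEN, A. and SPOKOINY, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Statist.* **8** 3077–3125.

CHEN, H. (1995). Asymptotically efficient estimation in semiparametric generalized linear models. *Ann. Statist.* **23** 1102–1129.

CHENG, G., ZHOU, L. and HUANG, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20** 141–163.

DE BOOR, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.* **30** 765–771.

DE BOOR, C. (1978). *A Practical Guide to Splines*. Springer, New York.

DEMKO, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* **14** 616–619.

DEMKO, S., MOSS, W. F. and SMITH, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

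DONALD, S. G. and NEWEY, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50** 30–40.

DOUGLAS, J., DUPONT, T. and WAHLBIN, L. (1975). Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems. *Math. Comp.* **29** 475–483.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

HUANG, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

KUCHIBHOTLA, A. K. (2018). Deterministic inequalities for smooth M-estimators. Preprint, arXiv:1809.05172.

PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

RICE, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* **4** 203–208.

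SHEN, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25** 2555–2591.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

STONE, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

WANG, L., LIU, X., LIANG, H. and CARROLL, R. J. (2011). Estimation and variable selection for generalized additive partial linear models. *Ann. Statist.* **39** 1827–1851.

ZHANG, Y., MA, Y., CAI, T., HE, X. and GUERRIER, S. (2026). Calibrated estimation and inference for semiparametric regression models. Preprint, arXiv:2605.08656.
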